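\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}

\title{Stable Lotteries via Random Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Jiang, Munagala and Wang proved that a stable lottery over committees of size $K$ exists when voters have {\sc Approval Set} or {\sc Ranking} preferences, and that such a lottery can be approximated algorithmically. We give a short proof of their theorem that treats both models at once. Each voter sorts the candidates, breaks ties at random, and reads down her list until she meets a committee member. Stability then reduces to one linear inequality per candidate, and a telescoping sum shows that these inequalities can be met. The proof needs no large deviation inequality, and the only outside result it uses is the minimax theorem. The same argument gives a randomized algorithm that, with sampling access to the voters, finds with high probability an $\epsilon$-approximately stable lottery on $m$ candidates in time $\mathrm{poly}(m,1/\epsilon)$, against deviating committees of every size.
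\end{abstract}

\section{Introduction}

In committee selection, $n$ voters must fill $K$ seats from a set $\C$ of $m\ge K$ candidates. A natural fairness requirement is that a group making up a $\beta$ fraction of the voters should not be able to do better on its own with a $\beta$ fraction of the seats. A committee meeting this requirement need not exist when voters rank the candidates. Cheng, Jiang, Munagala and Wang~\cite{CJMW} showed that the requirement can always be met in expectation, by a lottery over committees, both for rankings and for approval ballots.

Their proof analyzes the two kinds of ballots separately, and approval ballots are the harder case. In this paper, we show that the harder case can be absorbed into the easier one, and that doing so also simplifies the algorithm.

\subsection{Preference Models}

A \emph{committee} is a nonempty subset of $\C$. We write $T\succ_v S$ if voter $v$ strictly prefers committee $T$ to committee $S$. Each voter is of one of two types.

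\begin{description}
\item[{\sc Approval Set}.] The voter approves a set $A_v\subseteq\C$, and $T\succ_v S$ means $|T\cap A_v|>|S\cap A_v|$.
\item[{\sc Ranking}.] The voter ranks the candidates, possibly with ties, and $T\succ_v S$ means that some member of $T$ is ranked strictly above every member of $S$.
\end{description}

In both cases, comparing singletons gives a weak order on the candidates. For an {\sc Approval Set} voter, the approved candidates are tied at the top and the others are tied at the bottom.

\subsection{Stable Lotteries and Approximate Stability}

Let $V(S,T)$ be the number of voters $v$ with $T\succ_v S$.

\begin{definition}[\cite{CJMW}]
A lottery $\Delta$ over committees of size $K$ is \emph{stable} if every committee $T$ with $|T|\le K$ satisfies
\[ \E_{S\sim\Delta}[V(S,T)]<\frac{|T|}{K}\, n . \]
It is \emph{$\epsilon$-approximately $L$-stable} if every committee $T$ with $|T|\le L$ satisfies
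\[ \E_{S\sim\Delta}[V(S,T)]\le(1+\epsilon)\frac{|T|}{K}\, n . \]
\end{definition}

As in~\cite{CJMW}, the algorithm is randomized and reaches the voters by sampling. Drawing a uniformly random voter, asking her for one comparison, and flipping a coin of rational bias each count as one step.

\subsection{Our Results}

We prove the following form of the main theorem of~\cite{CJMW}.

\begin{theorem}[Main]\label{thm:main}
Let $1\le K\le m$, and suppose each voter has {\sc Approval Set} or {\sc Ranking} preferences. The two types may be mixed.
\begin{enumerate}
\item[(a)] There is a stable lottery over committees of size $K$.
\item[(b)] For $\epsilon,\delta\in(0,1)$, a randomized algorithm outputs an explicit lottery that, with probability at least $1-\delta$, is $\epsilon$-approximately $L$-stable for every $L\le K$. It samples $O(K\epsilon^{-2}\log(2m/\delta))$ voters, asks them only to compare pairs of candidates, and runs in time $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$.
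\end{enumerate}
\end{theorem}

Taking $\delta=1/(2m)$ recovers the guarantee of~\cite{CJMW}, with running time $\mathrm{poly}(m,1/\epsilon)$ in place of $\mathrm{poly}(m^L,1/\epsilon)$. As there, the algorithm does not need to know the type of any voter.

\paragraph{Techniques.} Suppose a voter approves $s$ members of $S$ and at least $s+1$ members of $T$. Let her read the candidates she approves in random order, stopping after the first member of $S$. Each approved member of $T$ is read with probability at least $1/(s+1)$, so she reads at least one member of $T$ in expectation. A {\sc Ranking} voter who prefers $T$, reading from the top of her ranking, does so with certainty. It therefore suffices to find a lottery under which a random voter reads each candidate with probability less than $1/K$. This can be arranged if voters skip certain members of the committee.

This reduction is the new step. What remains is essentially the {\sc Ranking} calculation of~\cite{CJMW}, and we keep their framework of minimax, probability matching, dependent rounding and multiplicative weights. The reduction makes three parts of their proof unnecessary:
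\begin{itemize}
\item The analysis specific to approval ballots disappears. It consisted of a Chernoff bound for negatively correlated variables and a calculus argument deriving a new deviation inequality from it.
\item The adversary no longer chooses a committee. It chooses one of the $m$ candidates.
\item The algorithm needs no inner loop that estimates payoffs and rejects bad committees. Each round draws one committee and one voter.
\end{itemize}

\paragraph{Roadmap.} Section~\ref{sec:dual} gives the reduction and Section~\ref{sec:defend} gives the rounding. Sections~\ref{sec:finish} and~\ref{sec:alg} prove parts (a) and (b) of Theorem~\ref{thm:main}. Section~\ref{sec:conc} discusses the limits of the method.

\subsection{Related Work}

\paragraph{Other Proofs for Lotteries.} For {\sc Ranking} alone, a very short existence proof is known. Ebadian, Kahng, Peters and Shah~\cite{EKPS} present it, following Jiang, Munagala and Wang~\cite{JMW}, and we claim no improvement for that special case. That proof relies on the fact that only single-candidate deviations matter, which is false for approval ballots. Jiang et al.\ also apply the {\sc Ranking} calculation of~\cite{CJMW} with whole committees in the role of candidates. This handles all monotone preferences, but gives stability only up to a factor of $2$.

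\paragraph{Deterministic Stability.} Becker, Greger and Peters~\cite{BGP} recently proved that when all voters have {\sc Approval Set} preferences, a single stable committee exists and can be found in time polynomial in $n$ and $m$; see also Casey~\cite{Casey}. For such electorates this is a stronger conclusion than ours, and it already removes the dependence on $m^L$. Its proof is considerably longer: it constructs a ``harmonic entropy'' objective on committees and payment systems, and analyzes how the objective changes under swaps. The conclusion fails for rankings~\cite{CJMW}.

\paragraph{Prices.} Our reading probabilities act as personal prices for candidates, and Lemma~\ref{lem:reduce} is analogous to the argument in~\cite{BGP} that a payment system certifies stability. The price $1/(s+1)$ is the marginal score in Thiele's Proportional Approval Voting, which is stable when every candidate has $K$ copies~\cite{BGPSW}. Setting aside the candidates that are elected with certainty is a step in both~\cite{CJMW} and~\cite{GSV}, where it precedes a tail bound.

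\paragraph{Rounding and Learning.} Lemma~\ref{lem:round} is the standard pivotal, or dependent, rounding~\cite{DT,Sri,GKPS}. We prove the one property that we need. Section~\ref{sec:alg} is a standard use of multiplicative weights~\cite{AHK} with sampled payoffs, an idea that goes back to Grigoriadis and Khachiyan~\cite{GK}.

\section{Existence of Stable Lotteries}

We first replace stability by a game against a single candidate, and then give the defender's strategy in this game. Existence and the algorithm both follow from that strategy.

\subsection{Reducing Stability to Single Candidates}\label{sec:dual}

A \emph{marked committee} is a pair $(F,S)$ with $F\subseteq S\subseteq\C$ and $|S|=K$.

\begin{definition}[Scan and Load]
A \emph{scan} of $(F,S)$ is the following experiment. A uniformly random voter lists the candidates of $\C\setminus F$ from best to worst, breaking ties uniformly at random. She reads the list up to and including the first member of $S$, or to the end if there is none. Let $R$ be the set of candidates she reads. The \emph{load} of a candidate $c$ is
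\[ \ell_{F,S}(c)=\Pr[c\in R]. \]
\end{definition}

The set $F$ is there to handle very popular candidates. A candidate who is everyone's unique favorite has load $1$ unless it lies in $F$, in which case it has load $0$.

\begin{lemma}\label{lem:reduce}
For every marked committee $(F,S)$ and every committee $T$,
\[ V(S,T)\le n\sum_{c\in T}\ell_{F,S}(c). \]
\end{lemma}

\begin{proof}
The sum equals $\E|R\cap T|$. So it suffices to show that each voter $v$ with $T\succ_v S$ reads at least one member of $T$ in expectation.

Let $B$ be the set of candidates tied for first place among $S\cup T$ in her order. Then $|T\cap B|>|S\cap B|$: for a {\sc Ranking} voter $B\subseteq T\setminus S$, and for an {\sc Approval Set} voter $B=A_v\cap(S\cup T)$. Put $B'=B\setminus F$ and $s=|S\cap B'|$. Since $F\subseteq S$, deleting $F$ removes at least as many members of $S$ as of $T$, so $|T\cap B'|\ge s+1$.

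A candidate $c\in T\cap B'$ is read whenever it comes first among $\{c\}\cup(S\cap B')$, because all other listed members of $S$ are strictly worse than $c$. This is a set of at most $s+1$ tied candidates, so $c$ is read with probability at least $1/(s+1)$. Summing over $c\in T\cap B'$ gives at least $1$.
\end{proof}

The rest of the proof makes no further use of the preference models. Consider the zero-sum game in which a defender picks $(F,S)$, an attacker picks a candidate $c$, and the defender pays $\ell_{F,S}(c)$. We will show that its value is less than $1/K$.

\subsection{The Defender's Strategy}\label{sec:defend}

\begin{lemma}[Dependent Rounding]\label{lem:round}
Let $x\in[0,1]^{\C}$ with $\sum_c x_c\le K$. In $O(m)$ arithmetic operations and coin flips, one can sample a committee $S$ of size $K$ that contains every $c$ with $x_c=1$ and satisfies
\[ \Pr[S\cap U=\emptyset]\le\prod_{c\in U}(1-x_c)\qquad\text{for all } U\subseteq\C . \]
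\end{lemma}

\begin{proof}
Start from $y=x$. While two coordinates $y_a,y_b$ lie in $(0,1)$, replace them by $y_a+\xi$ and $y_b-\xi$. Here $\xi$ is the mean-zero random variable taking the two values $\min(1-y_a,y_b)$ and $-\min(y_a,1-y_b)$. Each step keeps $y\in[0,1]^{\C}$, preserves $\sum_c y_c$, and fixes another coordinate at $0$ or $1$. At the end at most one coordinate is fractional, so at most $K$ are positive. Let $S$ consist of these, padded arbitrarily to size $K$.

In each step, the product $\prod_{c\in U}(1-y_c)$ is a concave function of $\xi$: it is affine unless $a,b\in U$, and then it is a nonnegative multiple of $(1-y_a-\xi)(1-y_b+\xi)$. Hence its expectation never increases. Its final value is nonnegative, and equals $1$ if $S\cap U=\emptyset$.
\end{proof}

Given a probability distribution $p$ on $\C$, the defender \emph{responds} by setting
\[ x_c=\min(1,Kp_c),\qquad F=\{c: x_c=1\}, \]
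and drawing $S$ from Lemma~\ref{lem:round}. Then $(F,S)$ is a marked committee.

\begin{lemma}\label{lem:respond}
The response $(F,S)$ to $p$ satisfies $\E\big[\sum_c p_c\,\ell_{F,S}(c)\big]<1/K$.
\end{lemma}

\begin{proof}
The left side is $\E[\sum_{c\in R}p_c]$, where $R$ is a scan of $(F,S)$. Since $F$ is determined by $p$, the voter's list is independent of $S$. Condition on the list, and name its entries $1,\dots,r$ in order. None of them is in $F$, so $Kp_j=x_j<1$ for each $j$. Entry $j$ is read exactly when $S$ misses $\{1,\dots,j-1\}$. By Lemma~\ref{lem:round},
\[ K\cdot\E\Big[\sum_{c\in R}p_c\Big]\;\le\;\sum_{j=1}^r x_j\prod_{i<j}(1-x_i)\;=\;1-\prod_{j=1}^r(1-x_j)\;<\;1. \qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:finish}

The game is finite, so by the minimax theorem both players have optimal mixed strategies. Applying Lemma~\ref{lem:respond} to the attacker's optimal strategy shows that the value is less than $1/K$. The defender's optimal strategy is therefore a distribution over marked committees with $\E[\ell_{F,S}(c)]<1/K$ for every $c$. By Lemma~\ref{lem:reduce}, every committee $T$ satisfies
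\[ \E[V(S,T)]\le n\sum_{c\in T}\E[\ell_{F,S}(c)]<\frac{|T|}{K}\,n . \]
So the distribution of $S$ is a stable lottery. \qed

\subsection{Computing the Lottery: Proof of Theorem~\ref{thm:main}(b)}\label{sec:alg}

Let $\eta=1/\lceil 3/\epsilon\rceil$ and $\tau=\lceil 2K\eta^{-2}\ln(2m/\delta)\rceil$. Give each candidate a weight $w_c=1$, and write $W=\sum_c w_c$ for the current total weight. In each round $t=1,\dots,\tau$:
\begin{enumerate}
\item Draw the response $(F_t,S_t)$ to $p=w/W$.
\item Perform one scan of $(F_t,S_t)$, and multiply the weight of each candidate read by $1+\eta$.
\end{enumerate}
Output the uniform lottery on $S_1,\dots,S_\tau$.

A scan samples one voter, shuffles $\C\setminus F_t$, and stably sorts it using her pairwise comparisons. The weights are powers of $1+\eta$ with exponent at most $\tau$, and the rounding updates coordinates only by addition and subtraction, so all numbers have polynomially many bits. This gives the stated sample size and running time.

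\paragraph{Correctness.} Let $G_c=\sum_{t=1}^{\tau}\ell_{F_t,S_t}(c)$ and $\theta=\eta/(1+\eta)$. Given the earlier rounds, Lemma~\ref{lem:respond} shows that round $t$ multiplies $W$ by a factor of mean at most $1+\eta/K$. Given the earlier rounds and $S_t$, it multiplies $1/w_c$ by a factor of mean
\[ 1-\theta\,\ell_{F_t,S_t}(c)\le e^{-\theta\,\ell_{F_t,S_t}(c)} . \]
By induction on the rounds, the final weights satisfy
\[ \E\big[We^{-\eta\tau/K}\big]\le m
\qquad\text{and}\qquad
\E\Big[\sum_c e^{\theta G_c}/w_c\Big]\le m . \]
By Markov's inequality, with probability at least $1-\delta$ both bracketed quantities are at most $2m/\delta$. In that event, multiplying them and using $w_c\le W$ gives, for every $c$,
\[ \theta G_c-\frac{\eta\tau}{K}\le 2\ln\frac{2m}{\delta}\le\frac{\eta^2\tau}{K} . \]
Hence $G_c/\tau\le(1+\eta)^2/K\le(1+\epsilon)/K$. By Lemma~\ref{lem:reduce}, every committee $T$ then satisfies
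\[ \frac1\tau\sum_{t=1}^{\tau}V(S_t,T)\le n\sum_{c\in T}\frac{G_c}{\tau}\le(1+\epsilon)\frac{|T|}{K}\,n . \]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}\label{sec:conc}

The two preference models enter the proof only through Lemma~\ref{lem:reduce}, and only through one property: a voter who prefers $T$ to $S$ finds more members of $T$ than of $S$ among her best candidates in $S\cup T$. Theorem~\ref{thm:main} therefore holds for any voters who have this property with respect to a known weak order on the candidates.

General additive utilities do not have it. A voter may prefer two candidates of value $2$ to one of value $3$, yet stop reading before she reaches either of the two. Jiang, Munagala and Wang~\cite{JMW} conjecture that exactly stable lotteries exist for all monotone preferences over unit-weight candidates. It would be interesting to know whether a different reading rule proves this for additive utilities.

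\end{document}
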